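# Sharp Bounds on the Cost of Recursive Learning for Sparse Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive algorithm of Xiong, Jääskinen and Corander learns a sparse Markov chain of order $m$ on $J$ letters by triangulating its $N=J^m$ estimated transition vectors and merging neighbors by Bayes factors. We determine how expensive this can be for a fixed alphabet. For rational hyperparameters, every triangulation of the estimates from a sequence of length $n$ has $O(n^{J/3})$ simplices. For even $J\ge4$ and a symmetric rational prior, we construct sequences that attain this bound at a suitable order $m$, whichever triangulation is chosen. For DNA the worst-case number of edges is then $\Theta(n^{4/3})$. For every $J\ge3$ and every symmetric prior, we also give chains with at most three invariance classes, and some zero transition probabilities, on which the algorithm evaluates $\Theta(N^2)$ Bayes factors. This holds with probability tending to one as $m$ grows, provided $n$ exceeds a fixed power of $N$. Comparing all pairs of clusters has a cost of the same order.

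**Keywords:** Bayes factor, computational complexity, Delaunay triangulation, rational points, sparse Markov chains.

## 1 Introduction

A sparse Markov chain (SMC) groups the $N=J^m$ states of a chain of order $m$ into invariance classes, each with a single transition vector (García and González-López, 2010; Jääskinen et al., 2014). There are too many partitions to enumerate. The search has been carried out by stochastic optimization (Jääskinen et al., 2014), convex clustering (Majumder et al., 2022) and Gibbs sampling (Bennett et al., 2023).

Xiong et al. (2016) proposed a geometric shortcut. They form the Delaunay triangulation of the estimated transition vectors and merge only along its edges. Their account of the cost quotes a construction time of order $N\log N$ and a bound of $3N-6$ edges, and they suggest higher-dimensional triangulations as a route to larger alphabets. The quoted bounds are planar results and cover $J\le3$. For DNA the estimates already lie in three dimensions.

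Much is known about general point sets. Delaunay triangulations in three dimensions can have quadratic size (Klee, 1980). Points on two skew lines are a standard example (see Erickson, 2003), and some sets have no smaller triangulation (Avis and ElGindy, 1987). Uniform random points in a ball give linear expected size (Dwyer, 1991). Erickson (2005) proved the bound $O(\Delta^3)$ in three dimensions, where $\Delta$ is the ratio of the largest to the smallest distance.

These results do not determine the cost for sequence data. An estimate with a large denominator uses up many observations, and the counts of all states must come from one path. Equally spaced points on skew lines need order $N^2$ observations, so they give no lower bound beyond the length $n$ of the sequence. In the other direction, a DNA sequence yields $O(n^{4/5})$ distinct estimates, so the quadratic bound gives $O(n^{8/5})$. When all states are visited about equally often and the prior is rational, Erickson's bound improves this to $O(n^{3/2})$.

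We show that the correct exponent for DNA is $4/3$, and that it is $J/3$ for every even $J\ge4$, under a symmetric rational prior. Under the same assumptions, $N^{1+2/J}$ is the order of length at which a triangulation can first retain a positive fraction of all pairs. We then consider data drawn from the model. For every $J\ge3$ there are simple SMCs, with structural zeros, whose long samples make the algorithm evaluate order $N^2$ Bayes factors. This includes $J=3$, where the bound of $3N-6$ edges is valid.

Section 2 fixes the notation and recalls the algorithm. Section 3 gives the worst-case bounds, and Section 4 treats random data. The last section discusses what remains open, and the Appendix contains the longest proof.

## 2 Sparse Markov chains and the recursive algorithm

Let $\mathcal X=\{1,\dots,J\}$. A state $u\in\mathcal X^m$ is written with its oldest letter first. A sequence of length $n\ge1$ consists of an initial state and $n$ further letters. Let $n_{u|j}$ count the transitions from $u$ to the letter $j$, and put $n_u=\sum_j n_{u|j}$.

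Under a Dirichlet prior with parameters $\alpha q_j>0$, where $\sum_jq_j=1$, the posterior mean of the transition vector of $u$ is

$$
\hat p_u=\frac{n_{u|\cdot}+\alpha q}{n_u+\alpha}.\tag{1}
$$

We call the prior *rational* if $B\alpha q\in\mathbb Z^J$ for some positive integer $B$. We call it *symmetric* if $\alpha q_j=a$ for all $j$. The alphabet and the prior are fixed, and all constants may depend on them.

**Definition 1.** *Let $P$ be the set of distinct points (1). A triangulation is a geometric simplicial complex with vertex set $P$ whose union is the convex hull of $P$. Its size is the number of maximal simplices. The number of faces with $k$ vertices is denoted by $f_k$, so that $f_2$ counts edges.*

For a cluster $I$ of states with pooled counts $n_{I|j}$ and total $n_I$, the marginal likelihood and the Bayes factor for a merge are

$$
M(I)=\frac{\Gamma(\alpha)}{\Gamma(n_I+\alpha)}\prod_{j}\frac{\Gamma(n_{I|j}+\alpha q_j)}{\Gamma(\alpha q_j)},\qquad
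BF(I,I')=\frac{M(I\cup I')}{M(I)M(I')}.\tag{2}
$$

Algorithm 1 of Xiong et al. (2016) builds a Delaunay triangulation, with the first $J-1$ probabilities as Euclidean coordinates, and evaluates $BF$ on each edge. As long as some edge has $BF>1$, it contracts an edge with the largest value. It then recomputes $BF$ on every edge at the merged node.

Let $Q$ be the total number of evaluations. Then

$$
f_2\le Q\le\binom N2+\binom{N-1}2<N^2.\tag{3}
$$

The upper bound also holds when the triangulation is replaced by the complete graph. For $J=2$ and distinct estimates, the graph is a path and $Q\le3N$.

We use one standard property of Delaunay triangulations. If a sphere passes through two points and all other points lie strictly outside it, then the two points are joined by an edge.

## 3 Triangulations arising from observed sequence data

The upper bound balances two constraints. Simplices whose vertices have small denominators occupy much volume. Vertices with large denominators are scarce, so they cannot span many simplices.

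Erickson (2005) noted the volume argument for integer grids. The splitting of each simplex into two identifying parts comes from proofs of the upper bound theorem (McMullen, 1970; Seidel, 1995). We use it in the form given by a generic direction, as in Köppe and Verdoolaege (2008). The following lemma combines the two arguments with weights.

**Lemma 1.** *Let $P$ be a finite set of probability vectors in $\mathbb R^J$. For each $p\in P$, let $h_p$ be a positive integer with $h_pp\in\mathbb Z^J$, and put $L=\sum_ph_p$. If $\mathcal T$ is a family of $(J-1)$-dimensional simplices with vertices in $P$ and disjoint interiors, then*

$$
|\mathcal T|\le2L^{J/3}\qquad\text{and}\qquad|\mathcal T|\le2\sum_{r\le J/2}\binom{|P|}r .
$$

*Proof.* Identify a simplex with its vertex set, and write $h(F)=\prod_{p\in F}h_p$ for $F\subseteq P$.

The volume of $\sigma\in\mathcal T$, as a fraction of the probability simplex, is the absolute determinant of its $J$ vertices. This is a positive integer multiple of $1/h(\sigma)$. Hence

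$$
\sum_{\sigma\in\mathcal T}h(\sigma)^{-1}\le1.\tag{4}
$$

Choose $\xi\in\mathbb R^J$ outside every proper linear subspace spanned by points of $P$. For $\sigma\in\mathcal T$, write $\xi=\sum_{p\in\sigma}t_pp$. No coefficient vanishes. Let $\sigma^-$ and $\sigma^+$ be the sets of vertices with negative and positive coefficients.

For all small $\delta>0$, the vector $\sum_{p\in\sigma^-}p+\delta\xi$ lies in the interior of the cone generated by $\sigma$. These cones have disjoint interiors, so $\sigma^-$ determines $\sigma$. Replacing $\xi$ by $-\xi$ shows that $\sigma^+$ also determines $\sigma$. One of the two sets has at most $J/2$ elements, which proves the second bound.

The sum of $h(F)$ over all $r$-element subsets of $P$ is at most $L^r/r!$. Group the simplices by $r=|\sigma^-|$ and apply the Cauchy–Schwarz inequality within each group. This gives

$$
\sum_{\sigma\in\mathcal T}h(\sigma)^{1/2}
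=\sum_{\sigma\in\mathcal T}h(\sigma^-)^{1/2}h(\sigma^+)^{1/2}
\le\sum_{r=0}^J\left(\frac{L^r}{r!}\,\frac{L^{J-r}}{(J-r)!}\right)^{1/2}\le eL^{J/2}.\tag{5}
$$

By Hölder's inequality, (4) and (5),

$$
|\mathcal T|\le\Big(\sum_\sigma h(\sigma)^{-1}\Big)^{1/3}\Big(\sum_\sigma h(\sigma)^{1/2}\Big)^{2/3}\le e^{2/3}L^{J/3}<2L^{J/3}.\qquad\square
$$

**Theorem 1.** *Let the prior be rational. There is a constant $C$ such that, for every order $m$ and every sequence of length $n$, every triangulation has size at most*

$$
C\min\{N^{\lfloor J/2\rfloor},\,n^{J/3}\}
$$

*and satisfies $f_k\le C\,(nN^{k-1})^{J/(J+1)}$ for $1\le k\le J$.*

*Proof.* For each $p\in P$, choose one state $u$ with $\hat p_u=p$ and put $h_p=B(n_u+\alpha)$. At most $n$ states are visited, and all unvisited states have the same estimate. Hence $L\le B(n+\alpha(n+1))=O(n)$.

If $P$ spans $\mathbb R^J$, Lemma 1 bounds the size. Otherwise, choose unit vectors that form a basis of a complement of the span, and add them to every maximal simplex. The resulting simplices have full dimension and disjoint interiors. Both $L$ and $|P|$ increase by at most $J$, so Lemma 1 applies again.

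For the faces we adapt the midpoint count of Bose et al. (2004). Put $H=(LN^{k-1})^{1/(J+1)}$. At most $L/H$ points have $h_p>H$. They belong to at most $(L/H)N^{k-1}=H^J$ faces with $k$ vertices.

For any other such face $F$, the integer vector $\sum_{p\in F}h_pp$ has all coordinates in $[1,kH]$. It lies in the relative interior of the cone over $F$, so it determines $F$. Thus $f_k\le H^J+(kH)^J$. $\square$

The next theorem gives the matching examples. We place the estimates on $k$ skew flats and use fractions with many different denominators, so that short sequences produce many points. The main requirement is that the counts balance at every state while no estimate leaves the flats.

**Theorem 2.** *Let the prior be symmetric and rational. Let $2\le k\le J/2$ and $s=\lfloor J/k\rfloor$. There is a constant $C$ such that, for every $m\ge2$, some sequence of length at most $CN^{1+1/s}$ has*

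$$
f_k\ge\left(\frac N{2J}\right)^k
$$

*in every triangulation.*

*Proof.* **The flats.** Divide the alphabet into groups $G_1,\dots,G_k$ of sizes $s_i\ge s\ge2$. Let $\mathbf 1_i$ be the indicator vector of $G_i$, and let $\mathbf 1=\sum_i\mathbf 1_i$. Let $Z_i$ be the space of vectors supported on $G_i$ with coordinate sum zero. Put

$$
D=s_1\cdots s_k,\qquad\beta=\alpha+D,\qquad b_i=a\mathbf 1+(D/s_i)\mathbf 1_i,\qquad V_i=\mathbb Rb_i\oplus Z_i .
$$

Each $b_i$ has coordinate sum $\beta$, and

$$
\sum_is_ib_i=\beta\mathbf 1.\tag{6}
$$

The spaces $V_i$ are linearly independent. Indeed, suppose that $\sum_i(t_ib_i+z_i)=0$ with $z_i\in Z_i$. Summing all coordinates gives $\sum_it_i=0$. Summing over $G_i$ then gives $t_i=0$, and so $z_i=0$.

**A supply of fractions.** Define the integers

$$
H=\lceil(6N)^{1/s}\rceil,\qquad C_0=(\beta B+1)J^2,\qquad\Lambda=1+B(C_0+J^2)H .
$$

A *label* is a tuple $(g,\gamma_1,\dots,\gamma_{s-1})\in\{1,\dots,H\}^s$ with $\gcd(\Lambda+Bg,\gamma_1)=1$.

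A prime dividing $B$ never divides $\Lambda+Bg$. Any other prime $\ell\le H$ divides both $\Lambda+Bg$ and $\gamma_1$ for at most $(H/\ell+1)H/\ell$ pairs $(g,\gamma_1)$. The sum of $\ell^{-2}$ over the primes is below $0.46$. Hence at most $0.46H^2+H\log H\le5H^2/6$ pairs are excluded, and there are at least $H^s/6\ge N$ labels.

**The counts.** Designate one letter of each group as special. Call a state *free* if neither its first nor its last letter is special. Give the free states distinct labels. We now define, for every state $u$, an integer $g(u)$ and an integer vector $z_u\in Z_{i(u)}$. Here $G_{i(u)}$ is the group containing the first letter of $u$.

For a free state, $g(u)$ is the first entry of its label. For each word $\omega\in\mathcal X^{m-2}$ and each pair of groups, consider the matrix $(g(x\omega y))_{x\in G_i,\,y\in G_{i'}}$. It is now defined outside one row and one column. Complete it so that all row and column sums vanish. Then $|g|\le J^2H$, and $g$ sums to zero whenever the first letter, or the last letter, runs through a group.

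The vectors $z_u$ are defined in three cases.

1. If $u$ is free, the first $s-1$ coordinates of $z_u$ in $G_{i(u)}$ are the entries $\gamma_1,\dots,\gamma_{s-1}$ of its label. The next coordinate is minus their sum, and the others vanish.
2. If the last letter of $u$ is special and the first is not, then $z_u=0$.
3. If the first letter is special, $z_u$ is determined by the equations

$$
\sum_{x\in G_i}z_{x\omega}(y)=\beta B\,g(\omega y),\qquad\omega\in\mathcal X^{m-1},\ y\in G_i.\tag{7}
$$

The right side of (7) is an integer and sums to zero over $y\in G_i$. So the vectors in the third case are also integer vectors in $Z_i$. In all cases $\|z_u\|_\infty\le C_0H$.

Put $\lambda_u=\Lambda+Bg(u)$, and define the counts by

$$
n_{u|\cdot}+a\mathbf 1=\lambda_ub_{i(u)}+z_u.\tag{8}
$$

Equivalently, with $i=i(u)$,

$$
n_{u|\cdot}=(\lambda_u-1)a\mathbf 1+\lambda_u(D/s_i)\mathbf 1_i+z_u .
$$

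The counts are integers because $\lambda_u\equiv1\pmod B$. They are positive because $\lambda_u\ge1+C_0H$.

**The sequence.** Form the directed multigraph on $\mathcal X^m$ with $n_{x\omega|y}$ edges from $x\omega$ to $\omega y$. By (8), the out-degree of $\omega y$ is $\beta\lambda_{\omega y}-\alpha$. By (6), (7) and the zero sums of $g$, its in-degree is

$$
\sum_xn_{x\omega|y}=\Lambda\sum_is_ib_i(y)+\beta Bg(\omega y)-\alpha=\beta\lambda_{\omega y}-\alpha .
$$

The graph is therefore balanced. It is strongly connected because all counts are positive. An Euler circuit spells a sequence with exactly the counts (8). Since $\lambda_u\le2\Lambda$, its length is at most $2\beta\Lambda N=O(N^{1+1/s})$.

**The triangulation.** By (1) and (8),

$$
\hat p_u=\beta^{-1}\big(b_{i(u)}+z_u/\lambda_u\big)\in V_{i(u)} .
$$

Thus $P$ is the disjoint union of the sets $P_i=P\cap V_i$. For a free state, the fraction $\gamma_1/\lambda_u$ is in lowest terms. So $\hat p_u$ determines $\lambda_u$, and then the whole label. Counting free states gives

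$$
|P_i|\ge(s_i-1)J^{m-2}(J-k)\ge N/(2J).
$$

Take any $p_i\in P_i$ for $i=1,\dots,k$, and any triangulation. Some simplex $\sigma$ contains $(p_1+\dots+p_k)/k$. Write this point as a convex combination of the vertices of $\sigma$ and take the component in $V_i$. This expresses $p_i$ as a nonnegative combination of vertices of $\sigma$. The coefficients sum to one, because all the points are probability vectors.

Hence $p_i$ lies in $\sigma$. Being a vertex of the complex, it is a vertex of $\sigma$. So every such set $\{p_1,\dots,p_k\}$ is a face, and $f_k\ge\prod_i|P_i|$. $\square$

Xiong et al. (2016) select the order by running their algorithm at each order up to a given maximum. Part (a) below is stated for that setting.

**Corollary 1.** *Let $J\ge4$ be even, and let the prior be symmetric and rational. The following statements hold for the Delaunay triangulation and for any other rule that selects a triangulation.*

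*(a) The largest size over orders at most $m$ and sequences of length at most $n$ is*
$$
\Theta\big(\min\{N^{J/2},\,n^{J/3}\}\big).
$$
*For $J=4$, the largest number of edges is $\Theta(\min\{N^2,n^{4/3}\})$.*

*(b) As $m\to\infty$, every sequence of length $o(N^{1+2/J})$ gives $o(N^2)$ edges. Some sequences of length $O(N^{1+2/J})$ give at least $N^2/(4J^2)$ edges.*

*Proof.* A simplex has at most $2^J$ faces, so all the upper bounds follow from Theorem 1.

For the lower bound in (a), use Theorem 2 with $k=J/2$ and $s=2$. Apply it at the largest order $m'\le m$ with $CJ^{3m'/2}\le n$. Then $J^{m'}$ has order $\min\{N,n^{2/3}\}$, and the size is at least $2^{-J}f_k$. If no such $m'\ge2$ exists, the minimum in (a) is bounded and the claim is trivial.

For (b), use Theorem 2 with $k=2$ and $s=J/2$. $\square$

Part (b) concerns only the edges. It therefore also applies to methods that compute the Delaunay graph without listing all simplices (see Chang, 2026).

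## 4 Cost on data generated by the model

The sequences of Theorem 2 are chosen adversarially. Quadratic cost also occurs for typical samples from very simple SMCs. In both examples below, only the oldest letter of a state matters:

$$
P(X_t=j\mid X_{t-1},\dots,X_{t-m})=K(X_{t-m},j).\tag{9}
$$

The matrix $K$ does not depend on $m$ or $n$.

**Example 1.** *Let $J\ge4$. Split the alphabet into groups $G_1,G_2$ of sizes $\lfloor J/2\rfloor$ and $\lceil J/2\rceil$, and mark one letter in each group. For an unmarked letter $x$, let $K(x,\cdot)$ be uniform on the group of $x$. For a marked letter, let it be uniform on the other group. This SMC has two invariance classes.*

**Example 2.** *Let $J=3$ and*

$$
K=\frac15\begin{pmatrix}4&0&1\\0&4&1\\1&1&3\end{pmatrix}.
$$

*This SMC has three invariance classes, indexed by the oldest letter.*

**Theorem 3.** *Let $J\ge3$, and let the prior be symmetric. There are constants $c,C_1>0$ with the following property. Draw a sequence of length $n\ge N^{C_1}$ from Example 1 if $J\ge4$, and from Example 2 if $J=3$, with any initial state. Then, as $m\to\infty$,*

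$$
P\big(cN^2\le Q\le N^2\big)\to1 .
$$

*For $J\ge4$, with probability tending to one, every pair of states from different classes is a Delaunay edge.*

*Proof.* See the Appendix. $\square$

The two examples work for different reasons. In Example 1 the estimates concentrate near two skew faces of the simplex. The triangulation then retains every comparison between different classes, although these are the comparisons it is meant to avoid.

In Example 2 the triangulation is planar and has few edges, so the cost comes from the merging. The Bayes factor favors enlarging an existing cluster over starting a new one. A single cluster therefore absorbs order $N$ states, one at a time, while it has order $N$ neighbors in another class.

## 5 Discussion

For distinct estimates, the number of Bayes factors evaluated by the recursive algorithm is at most $3N$ on two letters. Theorem 3 shows that on every larger alphabet, under a symmetric prior, the trivial bound (3) has the correct order. Theorem 2 shows that for four or more letters, under a symmetric rational prior, no other choice of triangulation removes the quadratic worst case. For rational priors, the length of the sequence still limits the size of the triangulation, and Corollary 1 gives the exact order for even $J\ge4$ and symmetric priors.

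These results are compatible with the short running times reported by Xiong et al. (2016), whose simulated sources are different. They do not exclude faster methods that use other graphs or postpone updates.

Some cases remain open. For odd $J\ge5$, Theorems 1 and 2 place the largest size between orders $n^{(J-1)/3}$ and $n^{J/3}$. The volume bound (4) requires rational hyperparameters. The proof of Theorem 3 uses the zeros of $K$, and we have neither optimized $C_1$ nor determined the typical cost for strictly positive transition probabilities.

## Appendix: Proof of Theorem 3

The upper bound is (3). For the lower bound, put $w=n/N$ and $\varepsilon=w^{-1/2}$.

We write $\tilde O(\varepsilon^r)$ for a quantity bounded by $N^b\varepsilon^r$, uniformly over states and clusters, where the constant $b$ does not depend on $C_1$. Only finitely many such estimates occur. We choose $C_1$ last, so that every term $\tilde O(\varepsilon^{1/2})$ is below $N^{-20}$. Statements are made for large $m$, on events whose probability tends to one.

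**Step 1: The estimates.** In both examples $K$ is doubly stochastic and $K^2$ has positive entries. The process (9) interleaves $m$ independent chains with kernel $K$. After $\ell$ steps, the state is therefore within total variation distance $Cm\rho^{\lfloor\ell/m\rfloor}$ of uniform, for some $\rho<1$. Summing over lags gives $E(n_u-w)^2=O(m^2n)$. By Chebyshev's inequality and a union bound,

$$
|n_u-w|\le N^2\sqrt w\quad\text{for all }u.\tag{10}
$$

Let $\theta_u$ be the true transition vector of $u$, and put

$$
d_u=\frac{n_{u|\cdot}-n_u\theta_u}{n_u+\alpha},\qquad\eta=\frac{\alpha}{w+\alpha}.
$$

By (1), $\hat p_u=\theta_u+d_u+\frac{\alpha}{n_u+\alpha}(q-\theta_u)$. Hence (10) gives

$$
\hat p_u=\tilde p_u+\tilde O(\varepsilon^3),\qquad\tilde p_u=(1-\eta)\theta_u+\eta q+d_u.\tag{11}
$$

The vector $d_u$ has sum zero and vanishes outside the support of $\theta_u$.

For each class, fix a letter $j$ in that support. In Example 2, take $j$ to be the index of the class. Put

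$$
\sigma_u^2=\theta_u(j)(1-\theta_u(j)),\qquad Y_u=d_u(j)/(\sigma_u\varepsilon).
$$

As in Billingsley (1961), generate the chain from independent lists, one for each state $u$, of independent letters with law $\theta_u$. Let $S_u(t)$ be the centered count vector of the first $t$ letters of the list. Then $d_u=S_u(n_u)/(n_u+\alpha)$. Chebyshev's inequality, Kolmogorov's maximal inequality and (10) give, for all $u$,

$$
|S_u(\lfloor w\rfloor)|\le N\sqrt w,\qquad|S_u(n_u)-S_u(\lfloor w\rfloor)|\le N^2w^{1/4}.
$$

In particular, $d_u=\tilde O(\varepsilon)$.

A standardized sum of $t$ independent copies of a fixed, bounded, nondegenerate variable is within $L^1$-Wasserstein distance $O(t^{-1/2})$ of the standard normal law (Esseen, 1958). The vectors $S_u(\lfloor w\rfloor)$ are independent. Coupling each separately and applying Markov's inequality, we obtain independent standard normal variables $\zeta_u$ with

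$$
Y_u=\zeta_u+\tilde O(\varepsilon^{1/2}).\tag{12}
$$

A union bound over triples now shows that, for all distinct $u,u',v$,

$$
|Y_u-Y_{u'}|\ge N^{-4},\qquad|Y_u+Y_{u'}-2Y_v|\ge N^{-4}.\tag{13}
$$

By (11) and (13), the estimates are distinct.

The *power* of a point with respect to a sphere is its squared distance from the center minus the squared radius. We shall use the following observation.

(∗) Let $u,v$ belong to different classes. Suppose that a sphere with bounded center passes through $\tilde p_u$ and $\tilde p_v$, and that every other point $\tilde p$ has power at least $\varepsilon^2N^{-9}$. Then $uv$ is a Delaunay edge.

Indeed, the distance between $\hat p_u$ and $\hat p_v$ is bounded below. By (11), moving the center by $\tilde O(\varepsilon^3)$ makes it equidistant from them. All squared distances change by $\tilde O(\varepsilon^3)$, so the other estimates lie strictly outside the new sphere.

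**Step 2: The case $J\ge4$.** Let class $i$ consist of the states whose transition vector is uniform on $G_i$. By (11), its points $\tilde p$ lie on a translate of the space $Z_i$ of zero-sum vectors supported on $G_i$.

Take $u$ in class 1 and $v$ in class 2. The coordinates of $\tilde p_v-\tilde p_u$ sum to $1-\eta$ over $G_2$. Hence $Z_1$, $Z_2$ and this vector together span the $(J-1)$-dimensional space of zero-sum vectors, as a direct sum.

In the Euclidean structure used by the algorithm, the conditions

$$
o-\tilde p_u\perp Z_1,\qquad o-\tilde p_v\perp Z_2,\qquad o-\tfrac12(\tilde p_u+\tilde p_v)\perp\tilde p_v-\tilde p_u
$$

therefore determine a unique point $o$. This point is bounded, because the linear system converges to a nonsingular one.

The sphere with center $o$ through $\tilde p_u$ and $\tilde p_v$ is tangent to both flats. Another state $u'$ of class 1 has power $|d_{u'}-d_u|^2$, which is at least $\varepsilon^2N^{-9}$ by (13). The same holds in class 2.

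By (∗), all $\lfloor J/2\rfloor\lceil J/2\rceil N^2/J^2\ge N^2/5$ pairs from different classes are edges. This proves the theorem for $J\ge4$. From now on, let $J=3$.

**Step 3: Edges in the plane.** Use the first two coordinates and move the origin to $(\eta/3,\eta/3)$. Then $\tilde p_u=(t_u,0)$ in class 1 and $\tilde p_u=(0,t_u)$ in class 2, where

$$
t_u=\tfrac45(1-\eta)+\tfrac25\varepsilon Y_u .
$$

The points of class 3 converge uniformly to $(1/5,1/5)$. Order each of classes 1 and 2 by the values $Y$. The triangulation contains two kinds of edges.

(E1) *Consecutive states $u,u'$ within class 1, or within class 2, are joined.*

Consider the circle with diameter $\hat p_u\hat p_{u'}$. The power of a point $p$ is $\langle p-\hat p_u,p-\hat p_{u'}\rangle$. For another estimate in the same class, this is at least $\frac4{25}\varepsilon^2N^{-8}-\tilde O(\varepsilon^3)>0$. For the other classes it is bounded below by a positive constant.

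(E2) *Each state $v$ of class 2 is joined to the state $u$ of class 1 that minimizes $|Y_u-Y_v|$. The same holds with the classes exchanged.*

Put $\tau=(t_u^2+t_v^2)/(2t_u)$. The circle with center $(\tau,t_v)$ and radius $\tau$ passes through $\tilde p_u$ and $\tilde p_v$. The power of $(0,t)$ is $(t-t_v)^2$. For another state $u'$ of class 1, the power is

$$
(t_{u'}-t_v)^2-\frac{t_{u'}}{t_u}(t_u-t_v)^2
=\tfrac4{25}\varepsilon^2(Y_{u'}-Y_u)(Y_{u'}+Y_u-2Y_v)+\tilde O(\varepsilon^3).
$$

The product of the two brackets is nonnegative by the choice of $u$, so it is at least $N^{-8}$ by (13). The powers in class 3 tend to $2(3/5)^2-(4/5)^2=2/25$. Thus (∗) applies.

**Step 4: Bayes factors.** By Stirling's formula, $\log M(I)$ differs from the maximized log-likelihood of $I$ by $O(\log n)$.

Consider two clusters contained in different classes. Each has at least $w/2$ observations, and their frequency vectors are a constant distance apart. By Pinsker's inequality, pooling them lowers the maximized log-likelihood by at least a positive constant times $w$. So their Bayes factor is below one, and the algorithm never merges across classes.

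Now let $I$ consist of $s$ states of class $x\in\{1,2\}$, and let $\bar Y_I$ be the mean of their values $Y$. Put $\kappa=a+1/2$. Only the letters $x$ and 3 follow these states. Writing $\varphi_j=n_{I|j}/n_I$, Stirling's formula gives

$$
\log M(I)=\sum_{j\in\{x,3\}}\big(n_{I|j}+a-\tfrac12\big)\log\varphi_j-\kappa\log n_I+\text{const}+O(1/n_I).
$$

Here $n_I=sw(1+\tilde O(\varepsilon))$ and $\varphi_x=\frac45+\frac25\varepsilon\bar Y_I+\tilde O(\varepsilon^2)$. A Taylor expansion yields

$$
\log M(I)=n_{I|x}\log\tfrac45+n_{I|3}\log\tfrac15+\tfrac12s\bar Y_I^2-\kappa\log(sw)+c_a+\tilde O(\varepsilon),
$$

with the same constant $c_a$ in both classes.

For disjoint clusters $I,I'$ of sizes $s,s'$ in the same class $x$, put $\mu=ss'/(s+s')$. The terms linear in the counts cancel in (2), leaving

$$
\log BF(I,I')=\kappa\log w-c_a+\Big[\kappa\log\mu-\tfrac\mu2(\bar Y_I-\bar Y_{I'})^2\Big]+\tilde O(\varepsilon).\tag{14}
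$$

We call the bracket the *score* of the merge.

**Step 5: The order of the merges.** Merges within class 3 change neither the edges nor the Bayes factors among classes 1 and 2. We follow only the merges in these two classes.

Let $\delta\ge N^{-4}$ be the smallest gap between two values $Y$ within class 1 or within class 2. Clearly $\delta\to0$ in probability. By (E1), a pair attaining this gap is an edge, and by (14) its Bayes factor exceeds one. So a first merge occurs. By (14), it joins two states whose gap is less than $2\delta$, and these must be consecutive.

Suppose that the only nontrivial cluster in the two classes is a run $I$ of at least two consecutive states. Call the next state on either side of $I$ a *flank*. Flanks are adjacent to $I$ by (E1).

Assume that some flank has its value within $1/2$ of $\bar Y_I$. For this merge $2/3\le\mu<1$. Since $\kappa>1/2$, its score is at least

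$$
\kappa\log\tfrac23-\tfrac18>\kappa\log\tfrac12+0.01 .
$$

In particular, its Bayes factor exceeds one. Any two singletons have score at most $\kappa\log\frac12$. By (13), merging $I$ with a state beyond a flank scores at least $N^{-8}/3$ less than merging it with that flank. Therefore the next merge in these two classes adds a flank to $I$.

By induction, $I$ grows one state at a time until no flank is within $1/2$ of its mean. We call this period the *growth phase*. Throughout it, all other states of classes 1 and 2 remain singletons.

**Step 6: Counting the evaluations.** We first show that the initial pair lies in a bounded region with probability arbitrarily close to one.

Fix $A\ge1$. At least $N/10$ of the variables $\zeta_u$ of class 1 lie in $[0,1]$. Divide this interval into $\lceil N^2/A\rceil$ equal parts. The probability that independent, identically distributed points fall in different parts is largest when the parts are equally likely. The birthday bound therefore gives a gap of at most $A/N^2$ with probability at least $1-e^{-A/200}-o(1)$. In that case the initial pair has a $\zeta$-gap of at most $3A/N^2$, by (12).

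For $R\ge4$, the expected number of pairs with such a gap and with a member outside $[-R+1,R-1]$ is at most $3A\,P(|\zeta_u|>R-1)$. Choosing $A$ and then $R$ large, we may assume that both values $Y$ of the initial pair lie in $[-R,R]$. The limiting probability lost in this way is arbitrarily small.

By (12) and the law of large numbers, the empirical law of $Y$ in each class converges in probability to the standard normal law, together with its first absolute moment. Also, $E(\zeta_u\mid\zeta_u\ge y)\le y+1/y$ for $y>0$. For fixed $R$, the following therefore hold in both classes.

- (R1) Every open interval of length $1/20$ in $[-R-1,R+1]$ contains a value $Y$. Every such interval in $[-4,4]$ contains at least $\gamma N$ values, where $\gamma>0$ is an absolute constant.
- (R2) For all $y\in[3,R]$, the mean of the values that are at least $y$ is at most $y+2/5$. The symmetric statement holds for negative values.

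By symmetry, suppose that $I$ lies in class 1. Its *range* is the smallest closed interval containing its values. Let $[l,r]$ be the range at the end of the growth phase, so that $l\le R$ and $r\ge-R$.

If $l\ge3$, then $\bar Y_I\le l+2/5$ by (R2). By (R1), the left flank is then within $9/20$ of $\bar Y_I$, and the phase cannot have ended. Hence $l<3$, and likewise $r>-3$.

If $[l,r]\subseteq[-4,4]$, then (R1) and the end of the phase force $r-l\ge9/20$. Otherwise $[l,r]$ contains $[-4,-3]$ or $[3,4]$. In either case, $[l,r]\cap[-4,4]$ contains four disjoint open intervals of length $1/20$.

Consider the first merge after which the range of $I$ contains one of these four intervals, say $E$. By (R1), this is not the initial merge. Just before it, the range contained none of the four intervals, and so met at most two of them. Just after it, $I$ has members in at most three of them. By (R1), at least $\gamma N$ merges of the growth phase are still to come.

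Class 2 has at least $\gamma N$ states with values in $E$. For each of them, the nearest value in class 1 belongs to $I$. By (E2), all these states are adjacent to $I$, and they remain distinct nodes until the phase ends.

Each remaining merge therefore triggers at least $\gamma N$ evaluations, so $Q\ge\gamma^2N^2$. Since $\gamma$ does not depend on $A$ or $R$, this holds with probability tending to one. $\square$
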